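\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\bnu}{\pmb{\nu}}
\newcommand{\hnu}{\widehat{\pmb{\nu}}}
\newcommand{\ncyc}{\pmb{\nu}_{\rm cyclic}}
\newcommand{\bx}{\pmb{x}}
\newcommand{\bc}{\pmb{c}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\PP}{\mathbb{P}}
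\newcommand{\EE}{\mathbb{E}}

\title{A short proof of consistency for forward tick--based selection in paired comparisons data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward tick--based selection (FTBS) was proposed by Singh and Davidov for finding the cycles in a preference profile. Their main theorem asserts that the selected model contains the cyclic component with probability tending to one, that the convergence is exponential under sub--Gaussian errors, and that a minimal model made of edge--disjoint triads is recovered exactly. This paper gives a short, self--contained proof based on one linear identity, the triangle inequality and Markov's inequality. The first two assertions are obtained in full, with explicit finite--sample constants. The third is false as stated, and one of the original simulation scenarios is a counterexample. The same proof identifies the limit of FTBS for every profile and gives the necessary and sufficient condition under which the third assertion holds. After one added pruning step, all three assertions hold under the original hypotheses.
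\end{abstract}

\section{Introduction}

Teams, products and policies are often evaluated two at a time, and the results are usually summarized by one merit per item (David, 1988). Such a summary misses any tendency of the preferences to run in circles. Singh and Davidov (2024), henceforth SD, describe this tendency by a small number of cyclic triads, which they select by a procedure called forward tick--based selection (FTBS). Their main result, Theorem 3.3, concerns the consistency of FTBS and is the subject of this paper.

Fix $K\ge3$ items and let $q=\binom K2$ be the number of pairs, or edges. The data are
\[
Y_{ijk}=\nu_{ij}+\epsilon_{ijk},\qquad 1\le i<j\le K,\quad 1\le k\le n_{ij},
\]
with independent, identically distributed errors of mean zero and variance $\sigma^2\in(0,\infty)$. The fixed vector $\bnu=(\nu_{ij})\in\mathcal N=\mathbb R^q$ is the preference profile. Put $n=\sum_{i<j}n_{ij}$ and $m=\min_{i<j}n_{ij}\ge1$. All limits are taken as $m\to\infty$. The errors are called sub--Gaussian with parameter $\tau>0$ if $\EE e^{s\epsilon_{ijk}}\le e^{s^2\tau^2/2}$ for all real $s$.

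Two lines of earlier work are relevant. The first is structural. Jiang et al.\ (2011) and Saari (2014) split a profile into a linear and a cyclic part, and the identity we use is the classical expansion of a flow in the fundamental cycles of a spanning tree (Biggs, 1993). The second is inferential. Lack--of--fit tests for the merit model are studied by Singh and Davidov (2026). Consistent selection by tests with vanishing levels is a well--established idea; see Bauer et al.\ (1988) and Bunea et al.\ (2006). Controlling many linear hypotheses through a single norm of the estimation error is the idea of Scheff\'e (1953). For FTBS itself, the only proof we know is that of SD. It rests on an exchange argument for minimal models, a uniqueness theorem, the limit laws of the lack--of--fit statistic, and separate tail bounds for two kinds of tests.

None of these four ingredients is needed here. Specifically:
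\begin{enumerate}
\item We observe that every test in FTBS measures the distance from the data to a subspace, in one and the same norm. A single inequality then yields both consistency and the exponential rate.
\item We replace the exchange argument by a two--line identity. Minimal models play no part in the proof of these two assertions.
\item We show that the exact recovery assertion of SD is false as stated, determine precisely when it is true, and restore it under their hypotheses by a pruning step.
\end{enumerate}

Section \ref{sec:structure} collects the linear algebra, and Section \ref{sec:selection} describes FTBS and states the theorem. The counterexamples are in Section \ref{sec:examples}, and Section \ref{sec:discussion} closes with a discussion. Complete proofs follow in the Supplement.

\section{Cyclic triads and minimal models}\label{sec:structure}

This section recalls the framework of SD and records the structural facts that the proof requires.

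\subsection{The cyclic subspace}

For $\bx\in\mathcal N$ set $x_{ji}=-x_{ij}$ and $x_{ii}=0$. Let $\cL$ be the space of vectors of the form $x_{ij}=\mu_i-\mu_j$, and let $\cC=\cL^\perp$. Because $\sum_{i<j}x_{ij}(\mu_i-\mu_j)=\sum_i\mu_i\sum_jx_{ij}$,
\[
\cC=\Big\{\bx:\ \sum_jx_{ij}=0\text{ for every }i\Big\}.
\]
Write $\bx_{\rm cyclic}$ for the orthogonal projection of $\bx$ onto $\cC$. A triad is a set of three items. It is represented, up to sign, by the vector $\bc_{(i,j,k)}\in\cC$ that equals $1$ at $(i,j)$, $(j,k)$ and $(k,i)$ and vanishes on the other edges. The following is classical; see Biggs (1993) and, for paired comparisons, Saari (2014).

\begin{fact}\label{fact:star}
Every $\bx\in\cC$ satisfies $\bx=\sum_{1<i<j\le K}x_{ij}\,\bc_{(1,i,j)}$.
\end{fact}

The useful feature of this expansion is that the coefficients are entries of $\bx$ itself. A triad can therefore appear only if $\bx$ is nonzero on one of its edges.

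\subsection{Minimal models and ticks}

For a set $A$ of triads let $\cV(A)=\cL+{\rm span}\{\bc_{(i,j,k)}:\{i,j,k\}\in A\}$. By orthogonality, $\bnu\in\cV(A)$ if and only if $\ncyc\in\cV(A)$, and this holds if and only if $\ncyc$ is a linear combination of the triads in $A$.

\begin{definition}
A minimal model is a set $A$ of least cardinality with $\bnu\in\cV(A)$. The target $\cS$ is the sum of the spaces $\cV(A)$ over all minimal models $A$.
\end{definition}

\begin{definition}\label{def:ticks}
Let $\cT$ be the set of edges on which $\ncyc$ is nonzero. A triad has one tick for each of its edges in $\cT$. For any set $F$ of edges and $a=1,\ldots,4$, let
\[
\cS_a(F)=\cV(\{\text{triads with at least $5-a$ edges in }F\}),\qquad \cS_a=\cS_a(\cT).
\]
\end{definition}

Thus $\cS_1=\cL$, and $\cS_2$, $\cS_3$ and $\cS_4$ successively add the triads with three, two and one ticks. SD discard linearly redundant triads at each stage, which leaves these spaces unchanged.

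\begin{proposition}\label{prop:ticks}
{\rm(a)} If $F\supseteq\cT$, then $\bnu\in\cS_4(F)$.

{\rm(b)} If some minimal model consists of edge--disjoint triads, then every triad of every minimal model has three ticks. In particular, $\cS\subseteq\cS_2$.
\end{proposition}

\section{Model selection}\label{sec:selection}

FTBS uses edge tests to estimate $\cT$ and lack--of--fit tests to choose among the resulting spaces. We first put the two kinds of tests in a common form.

\subsection{The tests as distances}\label{sec:tests}

Let $\widehat\nu_{ij}=n_{ij}^{-1}\sum_kY_{ijk}$, and let $\hs^2=n^{-1}\sum_{i<j}\sum_k(Y_{ijk}-\widehat\nu_{ij})^2$ be the variance estimator of SD. For $\bx\in\mathcal N$ and a subspace $\cV$ put
\[
\|\bx\|_n^2=\sum_{i<j}n_{ij}x_{ij}^2,\qquad d(\bx,\cV)=\min_{\pmb v\in\cV}\|\bx-\pmb v\|_n .
\]
Let $\chi^2_{r,\alpha}$ denote the upper $\alpha$ quantile of $\chi^2_r$, where $0<\alpha<1$.

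\medskip\noindent\emph{Lack--of--fit tests.} The residual sum of squares at $\pmb v$ is $n\hs^2+\|\hnu-\pmb v\|_n^2$. The statistic $R_{n,\cV}$ of SD is the squared $\|\cdot\|_n$--distance from $\hnu$ to the least squares fit in $\cV$, so it equals $d(\hnu,\cV)^2$. The hypothesis $\bnu\in\cV$ is rejected when $d(\hnu,\cV)^2>\hs^2\chi^2_{r,\alpha}$, where $r=q-\dim\cV$. The full space is never rejected.

\begin{remark}\rm
SD calibrate this test by a weighted sum of $r$ independent $\chi^2_1$ variables, the weights being the nonzero eigenvalues of a matrix $\pmb\Psi$. In their notation $\pmb\Psi=\sigma^2(\pmb P_1-\pmb P_2)$, where $\pmb P_1$ and $\pmb P_2$ are the orthogonal projections onto the nested ranges of $\pmb\Xi^{1/2}$ and $\pmb\Xi^{1/2}(\pmb B,\pmb C_s)$. Every weight is therefore $\sigma^2$, which gives the test above.
\end{remark}

\noindent\emph{Edge tests.} The hypothesis $\nu_{{\rm cyclic},ij}=0$ says that $\bnu$ lies in the hyperplane $\mathcal H_{ij}=\{\bx:x_{{\rm cyclic},ij}=0\}$. Write $x_{{\rm cyclic},ij}=\pmb a^\top\bx$ and $\pmb D={\rm diag}(n_{ij})$. Then
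\[
d(\hnu,\mathcal H_{ij})=\frac{|\pmb a^\top\hnu|}{(\pmb a^\top\pmb D^{-1}\pmb a)^{1/2}},\qquad {\rm Var}(\pmb a^\top\hnu)=\sigma^2\pmb a^\top\pmb D^{-1}\pmb a .
\]
Hence the absolute studentized statistic is $d(\hnu,\mathcal H_{ij})/\hs$, with $0/0=0$ and $x/0=\infty$ for $x>0$. The two--sided normal $p$--values may be combined by any rule that rejects those below $\alpha/q$ and retains those above $\alpha$. This covers the Bonferroni and false discovery rate rules used by SD.

\medskip
Put $t_\alpha=(\chi^2_{q,\alpha/q})^{1/2}$ and $u_\alpha=(\chi^2_{1,\alpha})^{1/2}$. By monotonicity of the quantiles, a test of either kind satisfies
\begin{equation}\label{eq:tests}
d(\hnu,\cV)>t_\alpha\hs\quad\Longrightarrow\quad\cV\text{ is rejected}\quad\Longrightarrow\quad d(\hnu,\cV)\ge u_\alpha\hs .
\end{equation}
Nothing else about the tests will be used.

The spaces $\mathcal H_{ij}$ and $\cV(A)$ are finite in number. Let $\delta>0$ be the least Euclidean distance from $\bnu$ to those of them that do not contain it, with $\delta=\infty$ if there are none, and set
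\[
\kappa=\frac{\delta^2}{2(q+t_\alpha^2)}.
\]
This constant depends only on $K$, $\bnu$ and $\alpha$.

\subsection{Forward tick--based selection}

The procedure of SD is as follows.
\begin{enumerate}
\item Let $\cT^*$ be the set of edges whose tests reject, and put $\cS_a^*=\cS_a(\cT^*)$.
\item Test $\cS_1^*,\cS_2^*,\cS_3^*$ for lack of fit, in this order. Let $\hS$ be the first one retained, or $\cS_4^*$ if all three are rejected.
\end{enumerate}
We stop after three tests, as SD do in their proof. The argument is unchanged if $\cS_4^*$ is also tested and $\mathcal N$ is returned upon its rejection.

\begin{theorem}\label{thm:main}
Let $\hS$ be the output of FTBS.
\begin{itemize}
\item[\rm(a)] For all sample sizes, $\PP(\ncyc\notin\hS)\le\sigma^2/(\kappa m)$. In particular, $\PP(\ncyc\in\hS)\to1$ for fixed $\alpha$.
\item[\rm(b)] If the errors are sub--Gaussian with parameter $\tau$, then
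\[
\PP(\ncyc\notin\hS)\le\sqrt2\,e^{-\kappa m/(4\tau^2)}.
\]
\item[\rm(c)] Suppose that {\rm(i)} the level is $\alpha_n\to0$, and {\rm(ii)} the power of each test whose null is false tends to one. Then $\PP(\hS=\cS_b)\to1$, where $b=\min\{a:\bnu\in\cS_a\}$.

Suppose further that {\rm(iii)} there is a minimal model in which any two triads share at most one item. Then $\cS\subseteq\cS_2=\cS_b$, and
\[
\PP(\hS=\cS)\longrightarrow
\begin{cases}1&\text{if every triad with three ticks lies in }\cS,\\ 0&\text{otherwise.}\end{cases}
\]
\end{itemize}
\end{theorem}

Parts (a) and (b) give the first two assertions of Theorem 3.3 of SD. When $m\ge\theta n$ for some $\theta>0$, part (b) is their bound $C_1e^{-C_2n}$, with $C_1=\sqrt2$ and $C_2=\kappa\theta/(4\tau^2)$. Their third assertion is that (i)--(iii) alone imply $\PP(\hS=\cS)\to1$. Example \ref{ex:one} below shows that the limit can be $0$, so that assertion cannot be proved as stated.

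The extra condition in (c) is often immediate. Two edges determine a triad, so under (iii) a three--tick triad outside the minimal model takes its edges from three different triads of the model. Recovery is therefore exact whenever no three triads of the model meet pairwise in three distinct items. This includes all models satisfying (iii) that have at most two triads. It also includes the stricter reading of (iii) in which at most one item altogether belongs to more than one triad.

\begin{remark}\rm
SD write their balance condition as $n_{ij}=O(n)$ and use it in the sense $m\ge\theta n$. Without this reading no bound with $C_2>0$ is possible. Indeed, take $K=3$, $\bnu\notin\cL$ and normal errors. Then $d(\hnu,\cL)$ is the absolute value of a normal variable with mean $O(\sqrt m)$ and variance $\sigma^2$, independent of $\hs$. So $\cL$ is selected with probability at least $e^{-O(m)}$.
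\end{remark}

\begin{remark}\label{rem:levels}\rm
Conditions (i) and (ii) both hold when $\alpha_n\to0$ and $\log(1/\alpha_n)=o(m)$, for instance when $\alpha_n=1/m$. In that case $\PP(\chi^2_q>x)\le2^{q/2}e^{-x/4}$ gives $t_{\alpha_n}^2=o(m)$. Thus $\kappa m\to\infty$, and (ii) follows from Lemma \ref{lem:power}.
\end{remark}

The extra condition can be removed by pruning. Consider the sets $A$ of triads with all their edges in $\cT^*$ for which $\cV(A)$ passes the lack--of--fit test. Let $\widetilde\cS$ be the sum of the spaces $\cV(A)$ over such sets of least cardinality. If there is no such set, let $\widetilde\cS=\hS$.

\begin{corollary}\label{cor:prune}
Parts {\rm(a)} and {\rm(b)} of Theorem \ref{thm:main} hold for $\widetilde\cS$. Under {\rm(i)--(iii)}, with {\rm(i)} and {\rm(ii)} applied to all the tests used, $\PP(\widetilde\cS=\cS)\to1$.
\end{corollary}

\section{Illustrative examples}\label{sec:examples}

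In both examples $K\ge6$ and $\alpha_n=1/m$, so (i) and (ii) hold by Remark \ref{rem:levels}. We abbreviate $\{i,j,k\}$ to $ijk$.

\begin{example}\label{ex:one}\rm
Scenario II in the simulations of SD is
\[
\ncyc=\bc_{(1,4,5)}-\bc_{(2,5,6)}+\bc_{(3,4,6)}.
\]
Here $\cT$ has nine edges, so this model is minimal, and it satisfies (iii). The triads with three ticks are $145$, $256$, $346$ and $456$. By Proposition \ref{prop:ticks}(b) a minimal model uses only these, and it needs the first three to cover the edges $(1,4)$, $(2,5)$ and $(3,4)$. Hence $\cS=\cV(\{145,256,346\})$. A combination of these three triads that vanishes on those three edges is zero, so $\bc_{(4,5,6)}\notin\cS$. By Theorem \ref{thm:main}(c), $\PP(\hS=\cS)\to0$.
\end{example}

SD themselves note that $456$ has three ticks in this scenario. Their proof of exact recovery nevertheless uses the claim, from their Theorem 2.2, that under (iii) no triad outside the minimal model has three ticks. Their simulations use a pruned variant of FTBS and are not contradicted by the example.

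One might hope to rescue the assertion by keeping only a well--chosen subset of the triads at each stage of FTBS. The next example shows that no choice based on the ticks alone can succeed.

\begin{example}\rm
The sets $A=\{123,145,256,346\}$ and $A'=\{456,125,134,236\}$ partition the same twelve edges, those of an octahedron. Form two profiles by giving the coefficients $1,2,3,4$ to the triads of $A$ and of $A'$, respectively. The two profiles have the same set $\cT$. For either one, a minimal model consists of four triads covering twelve edges. These triads are edge--disjoint, so $|\nu_{{\rm cyclic},ij}|$ is constant on each of them. It follows that the unique minimal models are $A$ and $A'$, and both satisfy (iii).

The targets $\cV(A)$ and $\cV(A')$ have equal dimension. They are distinct, since otherwise $A$ would be a minimal model for both profiles. Thus no nested list of candidates determined by $\cT$ contains both targets.
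\end{example}

\section{Discussion}\label{sec:discussion}

FTBS is consistent for two reasons. False hypotheses lie at distance at least $\delta\sqrt m$ from the truth, while the noise stays of order one in the same norm. Moreover, once no nonzero edge is missed, the last candidate contains the truth by Fact \ref{fact:star}. The first statement holds for all the subspaces at once, so it does not matter that the candidates are chosen from the data on which they are tested. The estimation of $\sigma$ is absorbed into the same inequality.

Exact recovery is different because ticks record where $\ncyc$ is nonzero and ignore its values. The pruning step of Corollary \ref{cor:prune} uses those values, at the price of a search over subsets of the three--tick triads. We make no claim that this search is efficient. We have also kept $K$ fixed, as SD do. The bounds in (a) and (b) are valid for every $K$, but applying them as $K$ grows would require control of $\delta$.

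\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bauer, P., P\"otscher, B. M. and Hackl, P. (1988). Model selection by multiple test procedures. \emph{Statistics}, 19, 39--44.
\item Biggs, N. (1993). \emph{Algebraic Graph Theory}, 2nd ed. Cambridge University Press.
\item Bunea, F., Wegkamp, M. H. and Auguste, A. (2006). Consistent variable selection in high dimensional regression via multiple testing. \emph{Journal of Statistical Planning and Inference}, 136, 4349--4364.
\item David, H. A. (1988). \emph{The Method of Paired Comparisons}, 2nd ed. Griffin.
\item Jiang, X., Lim, L.-H., Yao, Y. and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. \emph{Mathematical Programming}, 127, 203--244.
\item Saari, D. G. (2014). A new way to analyze paired comparison rules. \emph{Mathematics of Operations Research}, 39, 647--655.
\item Scheff\'e, H. (1953). A method for judging all contrasts in the analysis of variance. \emph{Biometrika}, 40, 87--104.
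\item Singh, R. and Davidov, O. (2024). Modeling cyclicality and intransitivity in paired comparisons data. arXiv:2406.11584. Theorem numbers refer to the revised version with this title.
\item Singh, R. and Davidov, O. (2026). Testing for lack of fit in paired comparison data. arXiv:2604.00426.
\item Wainwright, M. J. (2019). \emph{High--Dimensional Statistics: A Non--Asymptotic Viewpoint}. Cambridge University Press.
\end{list}

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\bf\Large Supplement}\end{center}

\section{Proofs}

No result of SD is used below.

\subsubsection*{Proof of Fact \ref{fact:star}:}
\begin{proof}
The two sides agree on every edge that avoids item $1$. Both have zero row sums, so they also agree on the edges $(i,1)$.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:ticks}:}
\begin{proof}
(a) Apply Fact \ref{fact:star} to $\ncyc$. Each triad with a nonzero coefficient has an edge in $\cT\subseteq F$.

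(b) Let the edge--disjoint minimal model have $s$ triads. Its coefficients are nonzero by minimality, so $|\cT|=3s$. Any minimal model has $s$ triads, and they must cover these $3s$ edges. Hence all their edges lie in $\cT$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}:}

Put $Z_{ij}=n_{ij}^{-1/2}\sum_k\epsilon_{ijk}$ and $W=\|\hnu-\bnu\|_n$. Then
\begin{equation}\label{eq:anova}
W^2=\sum_{i<j}Z_{ij}^2,\qquad \hs^2=\frac1n\sum_{i<j}\sum_k\epsilon_{ijk}^2-\frac{W^2}{n}.
\end{equation}
Consider the edge tests and the lack--of--fit tests of all the spaces $\cV(A)$, whether or not FTBS reaches them. Let $G$ be the event that each of these tests whose null is false rejects. One auxiliary lemma is needed.

\begin{lemma}\label{lem:power}
We have $\PP(G^c)\le\sigma^2/(\kappa m)$. For sub--Gaussian errors, $\PP(G^c)\le\sqrt2\,e^{-\kappa m/(4\tau^2)}$.
\end{lemma}

\begin{proof}
Let
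\[
Q=\frac1{2q}\sum_{i<j}Z_{ij}^2+\frac1{2n}\sum_{i<j}\sum_k\epsilon_{ijk}^2 .
\]
Suppose that a space $\cV$ not containing $\bnu$ is retained. The triangle inequality, \eqref{eq:tests}, and the Cauchy--Schwarz inequality with \eqref{eq:anova} give
\[
\delta\sqrt m\le d(\bnu,\cV)\le W+d(\hnu,\cV)\le W+t_\alpha\hs\le\sqrt{2(q+t_\alpha^2)\,Q}.
\]
Hence $G^c\subseteq\{Q\ge\kappa m\}$.

Now $Q$ is a convex combination of squares $X^2$, where $X$ ranges over the $Z_{ij}$ and the $\epsilon_{ijk}$. Each has $\EE X^2=\sigma^2$, so $\EE Q=\sigma^2$, and Markov's inequality gives the first bound.

If the errors are sub--Gaussian with parameter $\tau$, then by independence so is each $X$. For an independent standard normal variable $g$, a familiar computation (cf.\ Wainwright, 2019, Chapter 2) gives
\[
\EE e^{X^2/(4\tau^2)}=\EE e^{gX/(\sqrt2\,\tau)}\le\EE e^{g^2/4}=\sqrt2 .
\]
By convexity $\EE e^{Q/(4\tau^2)}\le\sqrt2$, and Markov's inequality gives the second bound.
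\end{proof}

\noindent The theorem now follows.

\medskip
\begin{proof}
(a) and (b). On $G$ we have $\cT^*\supseteq\cT$, so $\bnu\in\cS_4^*$ by Proposition \ref{prop:ticks}(a). On $G$ every retained space also contains $\bnu$. Thus $\hS$ contains $\bnu$, and hence $\ncyc$, wherever FTBS stops. Apply Lemma \ref{lem:power}.

(c) By \eqref{eq:tests}, rejecting a space $\cV$ that contains $\bnu$ forces $W\ge d(\hnu,\cV)\ge u_{\alpha_n}\hs$. Here $\EE W^2=q\sigma^2$, while $u_{\alpha_n}\to\infty$ by (i), and $\hs\to\sigma>0$ in probability by \eqref{eq:anova} and the law of large numbers. So the probability of rejecting any true null tends to zero.

Together with (ii), this shows that the $q$ edge tests and the tests of $\cS_1,\cS_2,\cS_3$ all decide correctly with probability tending to one. When they do, $\cT^*=\cT$, the candidates are $\cS_1,\ldots,\cS_4$, and FTBS returns the first of them that contains $\bnu$. This is $\cS_b$, which exists by Proposition \ref{prop:ticks}(a).

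Condition (iii) says that a minimal model is edge--disjoint. Proposition \ref{prop:ticks}(b) then gives $\bnu\in\cS\subseteq\cS_2$, so $b\le2$. If $b=1$, then $\cT$ is empty and $\cS_1=\cS_2$. In either case $\cS_b=\cS_2$. Finally, $\cS_2$ is spanned by $\cL\subseteq\cS$ and the triads with three ticks, so it equals $\cS$ exactly when all those triads lie in $\cS$.
\end{proof}

\begin{remark}\rm
If $\sigma$ is known and used in place of $\hs$, replace each $\epsilon_{ijk}^2$ in $Q$ by $\sigma^2$. The proof is otherwise the same, since $e^{\sigma^2/(4\tau^2)}\le\EE e^{\epsilon_{ijk}^2/(4\tau^2)}$ by Jensen's inequality.
\end{remark}

\subsubsection*{Proof of Corollary \ref{cor:prune}:}
\begin{proof}
On $G$, both $\hS$ and every retained $\cV(A)$ contain $\bnu$, which gives (a) and (b). Under (i) and (ii), as above, the edge tests and the finitely many pruning tests all decide correctly with probability tending to one. The sets that define $\widetilde\cS$ are then the smallest sets $A$ of three--tick triads with $\bnu\in\cV(A)$. By (iii) and Proposition \ref{prop:ticks}(b), these are exactly the minimal models. Hence $\widetilde\cS=\cS$.
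\end{proof}

\end{document}
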